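# The Sample Complexity of Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein reweighting and debiased compression correct a sample from an unknown distribution $\mathbb Q$ using only the score of a target $\mathbb P$ at the sample points. Their guarantees are stated in a kernel Stein discrepancy, and they leave open how many points are needed to correct an ordinary expectation, such as a posterior mean, in dimension $d$. We show that the answer is $d^{\Theta(1/\varepsilon^2)}$ for error $\varepsilon$. For smooth targets that are log-Lipschitz perturbations of strongly log-concave laws, and for any $\mathbb Q$ with bounded two-sided overlap, a penalized Stein reweighting turns $d^{O(1/\varepsilon^2)}$ biased points into a coreset of size $O(1/\varepsilon^2)$. This coreset integrates any given $1$-Lipschitz function to error $\varepsilon$. Conversely, every estimator needs $d^{\Omega(1/\varepsilon^2)}$ points to recover one coordinate of the mean, even when $\mathbb P$ and $\mathbb Q$ are both nearly Gaussian. The upper bound rests on a new approximation theorem: polynomials of degree $\ell$ solve the Langevin Stein equation with residual $O(\ell^{-1/2})$, uniformly in the dimension.

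## 1 Introduction

**Table 1: Input size needed to estimate a $1$-Lipschitz expectation to error $\varepsilon$.** Constants depend on the conditioning of $\mathbb P$ and on the overlap, but not on $d$.

| Information at the input points | Relation of $\mathbb Q$ to $\mathbb P$ | Input size $n$ | Source |
|---|---|---|---|
| Density ratio $d\mathbb P/d\mathbb Q$ | two-sided overlap | $O(1/\varepsilon^2)$ | importance sampling |
| Score of $\mathbb P$ | two-sided overlap | $d^{O(1/\varepsilon^2)}$ | Thm. 1 |
| Score and log density of $\mathbb P$ | two-sided overlap | $d^{\Omega(1/\varepsilon^2)}$ | Thm. 4 |
| Score of $\mathbb P$ | only $d\mathbb P/d\mathbb Q\le2$ | $e^{\Omega(d)}$ | Prop. 1 |

Approximate and tempered Markov chains produce points from the wrong distribution. Black-box importance sampling (Liu and Lee, 2017; Hodgkinson et al., 2020), Stein thinning (Riabiz et al., 2022) and debiased distribution compression (Li, Dwivedi and Mackey, 2024) aim to remove this bias after the fact. They reweight the points to minimize a Stein kernel maximum mean discrepancy (MMD), and they need no knowledge of how the points were generated.

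Li et al. proved that the best simplex weights on $n$ biased points reach MMD $O(n^{-1/2})$, as an exact sample would, and that far fewer points can retain this accuracy. Still faster rates hold under spectral or source conditions (Lam and Zhang, 2021; Hayakawa, 2026). These results control integrands in or near the Hilbert space of the kernel. For other integrands, the link to the MMD is supplied by convergence-control theorems for a fixed dimension (Gorham and Mackey, 2017).

This leaves the basic statistical question open. In high dimensions the sample points are far apart, and the score between them is never seen. Can the bias of a posterior mean be removed with fewer than exponentially many points? If so, does the corrected mean converge at the Monte Carlo rate?

We show that the first answer is yes and the second is no. Our contributions, summarized in Tab. 1, are threefold.

First, we prove that Stein reweighting with a penalty on large weights has error $O(\sqrt{\log d/\log n})$ on each Lipschitz integrand (Thm. 1). The result covers Markov chain inputs, non-log-concave targets, and the inverse multiquadric (IMQ) kernel used in practice. To our knowledge, it is the first guarantee for black-box debiasing of general integrands with input size polynomial in $d$.

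Second, we prove a dimension-free polynomial approximation theorem for the Stein equation (Thm. 2). It drives the upper bound, and it also yields a variance bound for polynomial control variates and a Wasserstein bound for kernel Stein discrepancies (Cor. 1).

Third, we prove that no estimator improves on the rate $\sqrt{\log d/\log n}$ (Thm. 4). Thus penalized Stein reweighting is minimax optimal.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, $\mu f=\int f\,d\mu$, and $\Delta_{n-1}$ for the probability simplex. For points $\mathcal S_n=(x_i)_{i=1}^n$ we set $\mathbb S_n^w=\sum_iw_i\delta_{x_i}$. For $a\in\mathbb R^n$ we set $\|a\|_{p,n}=(\frac1n\sum_i|a_i|^p)^{1/p}$, and we apply this norm to a function through its values on $\mathcal S_n$. Positive constants $c,C$ may change from line to line and never depend on $d$, $n$ or a polynomial degree. Throughout, $d\ge2$.

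## 2 Debiased Compression in High Dimensions

### 2.1 Target and kernel assumptions

**Assumption 1 ($(\kappa,L)$-target).** $\mathbb P$ has density $p\propto e^{-V}$ on $\mathbb R^d$, where $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\kappa$ for some $\kappa\geq1$. Moreover $V=U+W$, where $U(x)-|x|^2/2$ is convex and $W$ is $L$-Lipschitz.

The case $L=0$ consists of the strongly log-concave targets with $I\preceq\nabla^2V\preceq\kappa I$. After rescaling, the class also contains every target with bounded Hessian that is strongly log-concave outside a ball (Brigati and Pedrotti, 2024, Lem. 2.4), so multimodal targets are allowed.

Define the Stein operator and the Langevin generator by
$$\mathcal Tg=\nabla\cdot g-\langle\nabla V,g\rangle,\qquad \mathcal Aq=\mathcal T\nabla q .$$
For a base kernel $\mathbf k$ with Hilbert space $\mathcal H_{\mathbf k}$, the Stein kernel is
$$\mathbf k_p(x,y)=\frac{1}{p(x)p(y)}\sum_{j=1}^d\partial_{x_j}\partial_{y_j}\big(p(x)\mathbf k(x,y)p(y)\big).$$

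**Assumption 2 (Base kernel).** $\mathbf k(x,y)$ is the Gaussian kernel $e^{-|x-y|^2/(2\sigma^2)}$ or the IMQ kernel $(1+|x-y|^2/\sigma^2)^{-1/2}$. The bandwidth is deterministic, with $\sigma^2\ge8$ and $d/\nu\le\sigma^2\le\nu d$ for some $\nu\ge1$.

The scale $\sigma\asymp\sqrt d$ is that of the median heuristic. For both kernels, $\mathbb P\mathbf k_p\equiv0$ and $\mathbf k_p(x,x)=|\nabla V(x)|^2+d/\sigma^2$. For a probability measure $\mu$ with $\mu|\nabla V|<\infty$, we use the standard identity (Gorham and Mackey, 2017)
$$\operatorname{MMD}(\mu,\mathbb P)\triangleq\Big(\iint\mathbf k_p\,d\mu\,d\mu\Big)^{1/2}=\sup_{\|g\|_{\mathcal H_{\mathbf k}^d}\le1}\mu(\mathcal Tg).\tag{1}$$

### 2.2 Input point desiderata

**Assumption 3 ($(M,\tau)$-input).** Each $x_i$ has law $\mathbb Q\ll\mathbb P$, and $r=d\mathbb Q/d\mathbb P$ satisfies $\mathbb Pr^3\le M$ and $\mathbb Pr^{-3}\le M$. For some $\tau\ge1$ and all $h\in L^2(\mathbb Q)$,
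$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^nh(x_i)\Big)\le\frac\tau n\operatorname{Var}_{\mathbb Q}(h).$$

Independent draws have $\tau=1$, and a stationary reversible chain with spectral gap $\mathfrak g$ has $\tau\le2/\mathfrak g$. The ratio $r$ is unknown to the algorithm and need not be continuous. Prop. 1 below shows that a bound on $1/r$ alone would not suffice.

### 2.3 Debiased compression via Penalized Stein Reweighting

Our procedure adds one term to the simplex reweighting problem of Liu and Lee (2017). Limiting the size of Stein weights is not itself new: Lam and Zhang (2021) cap them to control simulation noise. Here the penalty controls the part of the integrand that the Stein kernel cannot resolve.

> **Algorithm 1: Penalized Stein Reweighting (PSR)**
>
> **Input:** Stein kernel $\mathbf k_p$, points $\mathcal S_n$, penalty $\lambda$, output size $m$
>
> 1. $\hat w\gets\operatorname{argmin}_{w\in\Delta_{n-1}}\ \operatorname{MMD}(\mathbb S_n^w,\mathbb P)+\lambda\|nw\|_{4,n}$
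> 2. Draw $m$ indices independently from $\hat w$, and let $w_{\rm PSR}$ be their empirical frequencies
>
> **Return:** $\hat w$ and $w_{\rm PSR}\in\Delta_{n-1}\cap(\mathbb N_0/m)^n$

Step 1 is a convex program whose data are the points and their scores. Our main guarantee is proved in App. C.

**Theorem 1 (Integration guarantee for PSR).** Under Assums. 1 to 3, let $n\ge(\tau d)^2$ and $\sqrt{\tau d/n}\le\lambda\le n^{-1/4}$. For each $1$-Lipschitz $f$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\operatorname{MMD}(\mathbb S_n^{\hat w},\mathbb P)\le C\frac M\delta\lambda,\qquad|\mathbb S_n^{\hat w}f-\mathbb Pf|\le C\Big(\frac M\delta\Big)^2\sqrt{\frac{\log(d+\log n)}{\log n}},$$
and $|\mathbb S_n^{w_{\rm PSR}}f-\mathbb S_n^{\hat w}f|\le C(M/\delta)^2m^{-1/2}$. The constant $C$ depends only on $(\kappa,L,\nu)$.

**Example 1.** Fix $\kappa,L,\nu,M,\tau,\delta$ and let $d^{-1}\le\varepsilon\le1$. From $n=d^{O(1/\varepsilon^2)}$ biased points, PSR returns $m=O(1/\varepsilon^2)$ equal-weighted points with error at most $\varepsilon$. The coreset is built without knowledge of $f$. The choice $\lambda=n^{-1/4}$ needs no problem constants, while $\lambda=\sqrt{\tau d/n}$ also gives $\hat w$ the $O(n^{-1/2})$ MMD of Li et al. (2024, Thm. 1).

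## 3 Dimension-Free Stein Approximation

### 3.1 Polynomial solutions of the Stein equation

To debias $f$, we write $f-\mathbb Pf$ as a Stein function of low complexity plus a small residual. For a polynomial $q$ of degree at most $\ell$, let
$$|||q|||_\ell^2\triangleq\sum_{j=0}^\ell\frac{\mathbb P|\nabla^jq|^2}{\ell^j\,j!}.$$

**Theorem 2 (Polynomial Stein approximation).** Let $\mathbb P$ satisfy Assum. 1, and set $A=500(\kappa+L^2)e^{7(L^2+4L)}$. Let $f$ be locally Lipschitz with $f,|\nabla f|\in L^2(\mathbb P)$. For every integer $\ell\ge1$ there is a polynomial $q$ of degree at most $\ell$ with
$$\|f-\mathbb Pf-\mathcal Aq\|_{L^2(\mathbb P)}\le\frac A{\sqrt\ell}\|\nabla f\|_{L^2(\mathbb P)}\quad\text{and}\quad|||q|||_\ell\le A\|\nabla f\|_{L^2(\mathbb P)}.$$

The proof is in App. A. The rate is sharp: if $\mathbb P$ is standard Gaussian and $f$ is a Hermite polynomial of degree $\ell+1$, the smallest residual is $\|\nabla f\|_{L^2(\mathbb P)}/\sqrt{\ell+1}$.

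The closest earlier result is the recent theorem that $f$ *itself* is within $\|\nabla f\|_{L^2(\mathbb P)}/\sqrt{\ell+1}$ of a degree-$\ell$ polynomial when $\mathbb P$ is $1$-strongly log-concave. It was announced by Bizeul and Klartag; see arXiv:2612.44755 and arXiv:2612.27425, App. H. Our proof starts from the heat flow argument for that theorem, which builds on Klartag and Putterman (2021).

That theorem does not give Thm. 2 directly. The operator $\mathcal A$ is unbounded and in general does not preserve polynomials, so approximating the Stein solution in $L^2$ says nothing about the residual. The new ingredient is a dimension-free bound on the commutator of the gradient with conditioning on a Gaussian observation.

**Remark 1.** The functions $\mathcal Aq$ are the zero-variance control variates of Assaraf and Caffarel (1999) and Mira et al. (2013). By Thm. 2, the best one of degree $\ell$ reduces the variance of a $1$-Lipschitz integrand to at most $A^2/\ell$, in every dimension.

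### 3.2 From polynomials to Stein kernels

The next result, proved in App. B, transfers Thm. 2 to the kernels used in practice.

**Theorem 3 (Kernel Stein approximation).** Under Assums. 1 and 2, every $1$-Lipschitz $f$ has, for every integer $\ell\ge1$, a decomposition
$$f-\mathbb Pf=\mathcal Tg+\mathfrak e,\qquad\|g\|_{\mathcal H_{\mathbf k}^d}\le(Cd\ell)^{\ell/2},\qquad\|\mathfrak e\|_{L^2(\mathbb P)}\le C\ell^{-1/2},$$
where $C$ depends only on $(\kappa,L,\nu)$.

Since $\mathbb P\mathfrak e=0$, Cauchy–Schwarz gives $|\mu\mathfrak e|\le\sqrt{\chi^2(\mu\|\mathbb P)}\,\|\mathfrak e\|_{L^2(\mathbb P)}$. Combining this with (1) and taking the supremum over $f$ proves the following.

**Corollary 1 (Wasserstein control).** Under Assums. 1 and 2, every $\mu$ with $\chi^2(\mu\|\mathbb P)<\infty$ satisfies, for all $\ell\geq1$,
$$W_1(\mu,\mathbb P)\le C\sqrt{\chi^2(\mu\|\mathbb P)/\ell}+(Cd\ell)^{\ell/2}\operatorname{MMD}(\mu,\mathbb P).$$

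So among distributions with bounded $\chi^2$ divergence, a Stein discrepancy that is polynomially small in $d$ certifies any fixed Wasserstein accuracy.

## 4 Limits of Debiasing

In this section an *estimator* is any function, possibly randomized, of the stated observations. It may use signed weights, output new points, and take unlimited time. It may not query the target away from the input points, since with such queries one could simply run a new sampler.

### 4.1 A matching lower bound

**Theorem 4 (Debiasing lower bound).** For all $\kappa,M>1$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$ and $d\le n\le\exp(d^{1/8})$, and let $\hat\theta$ be any estimator based on $(x_i,\log p(x_i),\nabla\log p(x_i))_{i=1}^n$. Then there are $\mathbb P$ and $\mathbb Q$ such that

- both potentials have Hessian between $I$ and $\kappa I$,
- independent draws from $\mathbb Q$ form an $(M,1)$-input, and
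- for these draws and the first coordinate function $f$,
$$\Pr\Big(|\hat\theta-\mathbb Pf|\ge c\sqrt{\log d/\log n}\Big)\ge\tfrac13 .$$

The proof, in App. D, hides a random field of high degree in the score and lets $\mathbb Q$ oversample its low or high values. Correlating an unknown sampling law with an unlearnable nuisance goes back to Robins and Ritov (1997). The difficulty here is that the observations are noiseless, they include gradients, and the Hessian must be controlled everywhere.

Let $n^\star(\varepsilon)$ be the least $n$ for which some estimator, given $f$ and these observations, has error at most $\varepsilon$ with probability at least $3/4$. We require this for every $1$-Lipschitz $f$, every $(\kappa,L)$-target and every independent $(M,1)$-input. Thms. 1 and 4 together give the following.

**Corollary 2 (Sample complexity of debiasing).** For fixed $\kappa,M>1$ and $L\ge0$, there are $c,C,\varepsilon_0>0$ such that, for all large $d$ and all $\varepsilon\in[d^{-1/20},\varepsilon_0]$,
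$$d^{\,c/\varepsilon^2}\le n^\star(\varepsilon)\le d^{\,C/\varepsilon^2}.$$

Bizeul and Klartag (2025) obtained the same rate $\sqrt{\log d/\log n}$ for learning an entire Lipschitz function under a Gaussian design. Debiasing a single mean is therefore as hard as nonparametric regression.

### 4.2 One-sided overlap is not enough

Fixed-dimension analyses usually bound only $d\mathbb P/d\mathbb Q$, as in Li et al. (2024, Thm. 2). Our last result, proved in App. E, shows that such a bound can make the MMD small while the mean remains undetermined.

**Proposition 1 (Failure under one-sided overlap).** For each $\kappa>1$ there is $c>0$ such that the following holds for large $d$ and $n\le e^{cd}$. For any estimator $\hat\theta$ based on $(x_i,\nabla\log p(x_i))_{i=1}^n$, there are a $(\kappa,0)$-target $\mathbb P$ and a law $\mathbb Q$ with $d\mathbb P/d\mathbb Q\le2$ such that, for independent draws from $\mathbb Q$ and the first coordinate function $f$,
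$$\Pr\big(|\hat\theta-\mathbb Pf|\ge c\sqrt d\big)\ge\tfrac13.$$
For the same pair, under Assum. 2, $\min_{w\in\Delta_{n-1}}\operatorname{MMD}(\mathbb S_n^w,\mathbb P)=O(\sqrt{d/n})$ in probability, uniformly in $d$.

## 5 Conclusions and Future Work

Scores at polynomially many biased points determine any given Lipschitz expectation to fixed accuracy, and one convex program extracts this information at the minimax rate. Not knowing the sampling law nevertheless has a large cost: it raises the sample complexity from $O(1/\varepsilon^2)$ to $d^{\Theta(1/\varepsilon^2)}$.

Three questions remain open. We have not optimized the dependence of the exponent on $\kappa$, $L$ and $M$, which matters under strong tempering, where $M$ grows with $d$. We do not know whether the unpenalized simplex weights attain the optimal rate. Finally, bounds on higher derivatives of $V$ and $f$ may permit faster rates.

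## A Polynomial Approximation of the Stein Equation

Notation introduced in an appendix is local to it. Here we set
$$\Gamma=e^{L^2+4L},\qquad K=2(\kappa+L^2)\ge2,$$
so that $A=250K\Gamma^7$.

Let $X\sim\mathbb P$ and $Y_t=X+B_t$ for an independent standard Brownian motion $B$. Write $\mathbb P_t$ for the law of $Y_t$, $p_t=e^{-V_t}$ for its density, $H_t=\nabla^2V_t$, and $\mathcal T_t$ for its Stein operator. The norm and inner product of $L^2(\mathbb P_t)$ are $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$.

### A.1 Heat flow estimates

**Lemma A.1 (Curvature along the heat flow).** There is $\omega\ge0$ with $\int_0^\infty\omega=\log\Gamma$ such that, for all $t>0$,
$$H_t\succeq\Big(\frac1{1+t}-\omega(t)\Big)I\quad\text{and}\quad\|H_t\|_{\rm op}\le K.$$
Moreover, $\operatorname{Cov}(X\mid Y_t)\preceq2tI$ for $t\le1/(2\kappa)$.

*Proof.* For a potential that is the sum of a $1$-strongly convex function and an $L$-Lipschitz function, Brigati and Pedrotti (2024, Thm. 1.3) prove
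$$H_t\succeq\frac1t\Big[1-\frac1t\Big(\frac L{1+1/t}+\frac1{\sqrt{1+1/t}}\Big)^2\Big]I.$$
This is the first claim with $\omega(t)=L^2(1+t)^{-2}+2Lt^{-1/2}(1+t)^{-3/2}$, whose integral is $L^2+4L$.

Differentiating the convolution $p_t$ in its two factors gives
$$H_t=\mathbb E[\nabla^2V(X)\mid Y_t]-\operatorname{Cov}(\nabla V(X)\mid Y_t)=t^{-1}I-t^{-2}\operatorname{Cov}(X\mid Y_t).$$
The first expression shows $H_t\preceq\kappa I$. For $t\le1/(2\kappa)$, the law of $X$ given $Y_t$ is $(1/t-\kappa)$-strongly log-concave, so its covariance is at most $t/(1-\kappa t)\le2t$. The second expression then gives $H_t\succeq-2\kappa I$. For $t\ge1/(2\kappa)$ we have $H_t\succeq-\omega(t)I$ and $\omega(t)\le L^2+2L\sqrt{2\kappa}\le K$. ∎

For $s\ge0$ and a continuous $h$ of polynomial growth, the *flow of $h$ from time $s$* is
$$h_t(y)=\mathbb E[h(Y_s)\mid Y_t=y],\qquad t\ge s.$$
By Jensen's inequality and the Markov property, $\|h_t\|_t$ is nonincreasing, and a flow may be restarted at any later time.

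For $t>s$, the derivatives of $h_t$ and $V_t$ are polynomials in $y$ and in conditional moments of $Y_s$ and $h(Y_s)$. The Gaussian likelihood decreases in $|Y_s-y|$, so $\mathbb E[|Y_s-y|^j\mid Y_t=y]\le\mathbb E|Y_s-y|^j$. All these derivatives therefore grow at most polynomially, locally uniformly in $t>s$. Since $\mathbb P_t$ has Gaussian tails, the differentiations and integrations by parts below are valid.

Let $\Box_t=\frac12\Delta-\langle\nabla V_t,\nabla\rangle$. Both $p_t$ and $p_th_t$ solve the heat equation, and hence
$$\partial_th_t=\Box_th_t,\qquad\partial_t\nabla h_t=\Box_t\nabla h_t-H_t\nabla h_t.\tag{2}$$
For a scalar or vector function $\xi_t$ and a vector field $g$ with the growth just described, integration by parts gives
$$\frac d{dt}\|\xi_t\|_t^2=-\|\nabla\xi_t\|_t^2+2\langle\xi_t,(\partial_t-\Box_t)\xi_t\rangle_t,\tag{3}$$
$$\|\mathcal T_tg\|_t^2=\mathbb P_t\operatorname{tr}\big((\nabla g)^2\big)+\langle g,H_tg\rangle_t.\tag{4}$$

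For $L=0$, the next lemma follows the known argument credited in Sec. 3.1. We include a proof because we need it without convexity.

**Lemma A.2 (Decay of flows).** Let $h_t$ and $u_t$ be the flows of $h$ and $u$ from time $s$.

(a) For $s<t'\le t$, we have $\|\nabla h_t\|_t\le\Gamma\frac{1+t'}{1+t}\|\nabla h_{t'}\|_{t'}$.

Suppose now that $h$ is orthogonal in $L^2(\mathbb P_s)$ to all polynomials of degree less than $\ell$, where $\ell\ge1$. Then:

(b) $h_t$ has the same orthogonality in $L^2(\mathbb P_t)$, and $\|h_t\|_t^2\le\big(\frac{1+s}{1+t}\big)^{\ell/\Gamma}\|h\|_s^2$.

(c) $\langle h,u\rangle_s=\int_s^\infty\langle\nabla h_t,\nabla u_t\rangle_t\,dt$.

(d) If $u$ is the value at time $s$ of a flow started earlier, then
$$|\langle h,u\rangle_s|\le2\Gamma^{3/2}\sqrt{(1+s)/\ell}\,\|h\|_s\|\nabla u\|_s.$$

*Proof.* Put $N(t)=\|h_t\|_t^2$, $D(t)=\|\nabla h_t\|_t^2$ and $\alpha(t)=\frac1{1+t}-\omega(t)$. By (2) to (4), $N'=-D$ and
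$$D'=-\|\nabla^2h_t\|_t^2-2\langle\nabla h_t,H_t\nabla h_t\rangle_t=-\|\mathcal T_t\nabla h_t\|_t^2-\langle\nabla h_t,H_t\nabla h_t\rangle_t.\tag{5}$$

(a) The first expression in (5) gives $D'\le-2\alpha D$. Integrate this inequality.

(b) Orthogonality persists because Gaussian convolution does not raise the degree of a polynomial.

We next show that $N(t)=O(t^{-\ell})$ as $t\to\infty$, with a constant that may depend on $h$, $\mathbb P$ and $d$. Translate so that $Z=Y_s$ is centered, and let $\theta=t-s$. Define
$$a(z)=\mathbb E\big[h(Z)e^{\langle z,Z\rangle/\sqrt\theta-|Z|^2/(2\theta)}\big],$$
and let $b(z)$ be the same expression with $h=1$. Then $N(t)=\int a^2/b\,d\gamma$ for the standard Gaussian measure $\gamma$. By Jensen's inequality, $b\ge e^{-\mathbb E|Z|^2/(2\theta)}$. For an independent copy $Z'$,
$$\int a^2\,d\gamma=\mathbb E\big[h(Z)h(Z')e^{\langle Z,Z'\rangle/\theta}\big]=O(\theta^{-\ell}),$$
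because the Taylor terms of order less than $\ell$ vanish and $Z$ has Gaussian tails.

We may assume $h\neq0$. Then $N,D>0$, since Gaussian convolution is injective and $h_t$ is centered. Cauchy–Schwarz gives $D^2\le N\|\mathcal T_t\nabla h_t\|_t^2$. By the second expression in (5), the quotient $R=D/N$ therefore satisfies $R'\le-\alpha R$. It follows that
$$(1+t')R(t')\le\beta\triangleq\Gamma(1+t)R(t)\quad\text{for all }t'\ge t.$$
As $(\log N)'=-R$, the function $N(t')$ decays no faster than $t'^{-\beta}$, and so $\beta\ge\ell$. Thus $R(t)\ge\ell/(\Gamma(1+t))$ for every $t>s$, and integrating proves (b).

(c) By polarization, $\frac d{dt}\langle h_t,u_t\rangle_t=-\langle\nabla h_t,\nabla u_t\rangle_t$. The inner product tends to $0$ as $t\to\infty$ by (b). It tends to $\langle h,u\rangle_s$ as $t\downarrow s$, because $\mathbb E|h_t(Y_t)-h(Y_s)|^2\le\mathbb E|h(Y_t)-h(Y_s)|^2\to0$, and likewise for $u$.

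(d) Let $x=(1+t)/(1+s)$ and $\beta=\ell/\Gamma$. By (a) and (c),
$$|\langle h,u\rangle_s|\le\Gamma\|\nabla u\|_s\int_s^\infty\sqrt D\,x^{-1}dt.$$
Integration by parts and (b) give $\int_s^\infty Dx^{\beta/2}dt\le2\|h\|_s^2$, while $\int_s^\infty x^{-2-\beta/2}dt\le2(1+s)/\beta$. Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Thm. 2: Polynomial Stein approximation

We argue by duality. For $\rho\in L^2(\mathbb P)$, let
$$\eta(\rho)=\sup\{\mathbb P(\rho\,\mathcal Aq):\deg q\le\ell,\ |||q|||_\ell\le1\}.$$
We will prove
$$|\operatorname{Cov}_{\mathbb P}(\rho,f)|\le A\big(\eta(\rho)+\ell^{-1/2}\|\rho\|_0\big)\|\nabla f\|_0.\tag{6}$$
The right side is the support function of the set
$$\big\{\mathcal Aq+\mathfrak e:\ \deg q\le \ell,\ |||q|||_\ell\le A\|\nabla f\|_0,\ \|\mathfrak e\|_0\le A\ell^{-1/2}\|\nabla f\|_0\big\}.$$
This set is convex, and it is closed because it is the sum of a compact set and a closed ball. So (6) implies that it contains $f-\mathbb Pf$, which is the theorem.

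By truncation and mollification, it suffices to prove (6) for $\rho,f\in C_c^\infty$ with $\|\rho\|_0=1$. Write $\eta=\eta(\rho)$. Let $u_t$, $v_t$, $z_t$ and $f_t$ be the flows from time $0$ of $\rho$, $\nabla\rho$, $\mathcal A\rho$ and $f$. Define
$$J(t)=\int_0^t\|\nabla u_{t'}\|_{t'}\,dt'.$$
Since $\int_0^\infty\|\nabla u_t\|_t^2dt\le1$, we have $J(t)\le\sqrt t$. Averaging Lem. A.2(a) over $t'\in(0,t)$ gives
$$\|\nabla u_t\|_t\le\Gamma J(t)/t.\tag{7}$$

**Step 1. Bound the commutator.** Let $c_t=v_t-\nabla u_t$. Convolving the identity $p\nabla\rho=\nabla(p\rho)+p\rho\nabla V$ with the Gaussian kernel shows that
$$c_t(Y_t)=\operatorname{Cov}\big(\rho(X),\nabla V(X)\mid Y_t\big).$$
By Lem. A.1, $|c_t|\le\|\rho\|_\infty\kappa\sqrt{2td}$ for small $t$, so $\|c_t\|_t\to0$ as $t\downarrow0$. By (2), $(\partial_t-\Box_t)c_t=H_t\nabla u_t$. Then (3) gives $\frac d{dt}\|c_t\|_t^2\le2K\|c_t\|_t\|\nabla u_t\|_t$, and hence
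$$\|c_t\|_t\le KJ(t).\tag{8}$$

The same argument for $f$ shows $\limsup_{t\downarrow0}\|\nabla f_t\|_t\le\|\nabla f\|_0$. Parts (a) and (c) of Lem. A.2 now yield
$$\|\nabla f_t\|_t\le\frac{\Gamma}{1+t}\|\nabla f\|_0\quad\text{and}\quad\operatorname{Var}_{\mathbb P}(f)\le\Gamma^2\|\nabla f\|_0^2.\tag{9}$$
The Poincaré inequality in (9) proves (6) when $\ell<\max(2K,4\Gamma)$. From now on, assume $\ell\ge\max(2K,4\Gamma)$.

**Step 2. Control $z_t$ at a time of order $1/\ell$.** Since $p\,\mathcal A\rho=\nabla\cdot(p\nabla\rho)$ and convolution commutes with divergence, we have the exact identity $z_t=\mathcal T_tv_t$. By (7) and (8),
$$\|v_{1/\ell}\|_{1/\ell}\le\Gamma\sqrt\ell+K/\sqrt\ell\le2\Gamma\sqrt\ell.$$
As $\frac d{dt}\|v_t\|_t^2=-\|\nabla v_t\|_t^2$, some $s\in[1/\ell,2/\ell]$ satisfies $\|\nabla v_s\|_s^2\le4\Gamma^2\ell^2$. Note that $s\le1/K\le1/2$. By (4),
$$\|z_s\|_s^2\le\|\nabla v_s\|_s^2+K\|v_s\|_s^2\le9\Gamma^2\ell^2.$$

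**Step 3. Split off the polynomial part.** Write $z_s=\pi+h$, where $\pi$ is the projection of $z_s$ in $L^2(\mathbb P_s)$ onto polynomials of degree at most $\ell$. Then $\mathbb P_s\pi=\mathbb P_sz_s=0$ and $\|h\|_s\le3\Gamma\ell$.

Let $q(x)=\mathbb E\pi(x+B_s)$, a polynomial of degree at most $\ell$. Expanding $\pi(x+B_s)$ in Hermite polynomials of $B_s$ gives
$$\|\pi\|_s^2=\sum_j\frac{s^j}{j!}\,\mathbb P|\nabla^jq|^2\ge|||q|||_\ell^2.$$
On the other hand,
$$\|\pi\|_s^2=\langle z_s,\pi\rangle_s=\mathbb P(q\,\mathcal A\rho)=\mathbb P(\rho\,\mathcal Aq)\le\eta\,|||q|||_\ell.$$
Together these give $\|\pi\|_s\le\eta$.

**Step 4. Close the estimate.** For $t\in[s,1/K]$, write $z_t=\pi_t+h_t$ using the flows from time $s$. Apply Lem. A.2(d) at time $t$ to $\pi_t$ with degree parameter $1$, and to $h_t$ with degree parameter $\ell$. With Lem. A.2(b), this gives $|\langle z_t,u_t\rangle_t|\le b(t)\|\nabla u_t\|_t$ for
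$$b(t)=3\Gamma^{3/2}\eta+9\Gamma^{5/2}\sqrt\ell\,\Big(\frac{1+s}{1+t}\Big)^{\ell/(2\Gamma)}.$$
Because $z_t=\mathcal T_tv_t$,
$$\|\nabla u_t\|_t^2=\langle v_t-c_t,\nabla u_t\rangle_t=-\langle z_t,u_t\rangle_t-\langle c_t,\nabla u_t\rangle_t.$$
By (8), it follows that $J'\le b+KJ$ on $[s,1/K]$. Since $\ell\ge4\Gamma$, we have $\int_s^\infty\big(\frac{1+s}{1+t}\big)^{\ell/(2\Gamma)}dt\le6\Gamma/\ell$. Grönwall's inequality therefore gives
$$J(1/K)\le e\Big(\sqrt{2/\ell}+3\Gamma^{3/2}\eta+54\Gamma^{7/2}/\sqrt\ell\Big)\le160\Gamma^4\big(\eta+\ell^{-1/2}\big).$$

**Step 5. Put the pieces together.** Let $T=1/K$. By Lem. A.2(c), (9) and Lem. A.2(a),
$$|\operatorname{Cov}_{\mathbb P}(\rho,f)|\le\Gamma\|\nabla f\|_0\int_0^\infty\frac{\|\nabla u_t\|_t}{1+t}\,dt\le\Gamma\|\nabla f\|_0\big(J(T)+\Gamma\|\nabla u_T\|_T\big).$$
By (7), this is at most $\frac32K\Gamma^3J(T)\|\nabla f\|_0$. Step 4 now gives (6). ∎

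## B Proof of Thm. 3: Kernel Stein approximation

**Step 1. Bound moments of the target.** Both kernels are translation invariant, so we may assume that $U$ is minimized at $0$. Then $|\nabla V(0)|\le L$ and
$$\langle\nabla V(x),x\rangle\ge|x|^2-L|x|\ge(|x|^2-L^2)/2.$$
For $a\in[0,1/8]$, the identity $\mathbb P\,\mathcal T(xe^{a|x|^2})=0$ therefore gives $\mathbb P(|x|^2e^{a|x|^2})\le(4d+2L^2)\,\mathbb Pe^{a|x|^2}$. Integrating in $a$ yields $\mathbb Pe^{a|x|^2}\le e^{a(4d+2L^2)}$. With $\varphi(x)=|x|^2/(2\sigma^2)$, Assum. 2 and Jensen's inequality give
$$\mathbb Pe^{2\varphi}\le C,\qquad\mathbb Pe^{-\varphi}\ge c,\qquad\mathbb P|x|^4+\mathbb P|\nabla V|^4\le Cd^2.\tag{10}$$

**Step 2. Change the target.** Let $\mathbb P'\propto e^{-\varphi}\mathbb P$. This is a $(\kappa+1,L)$-target, and we write $\mathcal A'$ for its generator. The function $F=(f-\mathbb Pf)e^{\varphi}$ lies in $L^2(\mathbb P')$ and has $\mathbb P'F=0$. Since $|f(x)-\mathbb Pf|\le|x|+C\sqrt d$, we have $|\nabla F|\le C(1+\varphi)e^\varphi$, so $\mathbb P'|\nabla F|^2\le C$ by (10).

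Let $q$ be the polynomial given by Thm. 2 for $F$ and $\mathbb P'$, and set $g=e^{-\varphi}\nabla q$. Then $\mathcal Tg=e^{-\varphi}\mathcal A'q$. The residual is thus $\mathfrak e=e^{-\varphi}(F-\mathcal A'q)$, and
$$\mathbb P\mathfrak e^2\le\mathbb P'(F-\mathcal A'q)^2\le C/\ell.$$

**Step 3. Bound the Gaussian kernel norm.** The Gaussian kernel equals $e^{-\varphi(x)}e^{\langle x,y\rangle/\sigma^2}e^{-\varphi(y)}$. Expanding the middle factor shows that
$$\|g\|_{\mathcal H^d_{\mathbf k}}^2=\sum_{j<\ell}\frac{\sigma^{2j}}{j!}|\nabla^{j+1}q(0)|^2.$$
Under $\mathbb P'$ we have $|||q|||_\ell\le C$ and $\mathbb P'|x|^2\le Cd$. By Markov's inequality, some $x_0$ satisfies $|x_0|\le C\sqrt d$ and $|\nabla^iq(x_0)|\le C\sqrt{i!\,\ell^i}$ for all $i\le\ell$. Taylor's formula at $x_0$, with the bound $(i+j+1)!\le3^{i+j+1}i!\,j!$, gives
$$\frac{\sigma^j}{\sqrt{j!}}|\nabla^{j+1}q(0)|\le C\sum_{i=0}^{\ell-j-1}\frac{(Cd)^{(i+j)/2}(3\ell)^{(i+j+1)/2}}{\sqrt{i!}}\le d^{-1/2}(Cd\ell)^{\ell/2}.$$
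Summing over $j$ and enlarging $C$, we get $\|g\|_{\mathcal H_{\mathbf k}^d}\le d^{-1/2}(Cd\ell)^{\ell/2}$.

**Step 4. Pass to the IMQ kernel.** The IMQ kernel is $\mathbb E\,e^{-a|x-y|^2/(2\sigma^2)}$ for $a\sim\chi_1^2$, so its spectral measure is the corresponding mixture of the laws $\mathcal N(0,aI/\sigma^2)$. With probability at least $c/d$, we have $a\in[1,1+1/d]$. For such $a$, the density of $\mathcal N(0,aI/\sigma^2)$ is at least $a^{-d/2}\ge e^{-1/2}$ times that of $\mathcal N(0,I/\sigma^2)$.

Hence $\mathbf k_{\rm IMQ}-(c/d)\mathbf k_{\rm Gauss}$ is positive definite. The IMQ norm of $g$ is then at most $C\sqrt d$ times its Gaussian norm. ∎

## C Proof of Thm. 1: Integration guarantee for PSR

Let $N=M/\delta\ge1$, $\xi=1/r$ and $\bar f=f-\mathbb Pf$. Fix $\ell\ge1$, and take the deterministic decomposition $\bar f=\mathcal Tg+\mathfrak e$ of Thm. 3.

**Step 1. Bound the empirical norms.** By Assum. 3, $\mathbb Qr^2\le M$ and $\mathbb Q\xi^4\le M$. Hölder's inequality gives $\mathbb Q|h|^{4/3}\le M^{1/3}(\mathbb Ph^2)^{2/3}$ for every $h$. Applying the Poincaré inequality (9) to $f$ and then to $\bar f^2$ shows that $\mathbb P\bar f^4\le C$.

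The elements $\xi(x_i)\mathbf k_p(x_i,\cdot)$ have mean $\mathbb P\mathbf k_p=0$. Apply Assum. 3 to their coordinates in an orthonormal basis of the separable space $\mathcal H_{\mathbf k_p}$. With Hölder's inequality and (10), this gives
$$\mathbb E\Big\|\frac1n\sum_i\xi(x_i)\mathbf k_p(x_i,\cdot)\Big\|_{\mathbf k_p}^2\le\frac\tau n\,\mathbb P\big[\xi(x)\mathbf k_p(x,x)\big]\le CM^{1/3}\frac{\tau d}n\le CM\lambda^2.$$
By Markov's inequality, the following five bounds hold together with probability at least $1-5\delta/6$:
$$\|r\|_{2,n}\le CN^{1/2},\qquad\|\xi\|_{4,n}\le CN^{1/4},\qquad\Big\|\frac1n\sum_i\xi(x_i)\mathbf k_p(x_i,\cdot)\Big\|_{\mathbf k_p}\le CN^{1/2}\lambda,$$
$$\|\mathfrak e\|_{4/3,n}\le CN^{3/4}\ell^{-1/2},\qquad\|\bar f^2\|_{4/3,n}\le CN^{3/4}.$$
We work on this event.

**Step 2. Compare with importance sampling.** As in Li et al. (2024), we use the self-normalized weights $w_i^\circ\propto\xi(x_i)$ as a comparator. By Jensen's inequality, $1/\|\xi\|_{1,n}\le\|r\|_{1,n}\le CN^{1/2}$. So the PSR objective at $w^\circ$ is at most $CN\lambda$, and optimality of $\hat w$ gives
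$$\operatorname{MMD}(\mathbb S_n^{\hat w},\mathbb P)\le CN\lambda\quad\text{and}\quad\|n\hat w\|_{4,n}\le CN.$$

**Step 3. Bound the integration error.** By (1) and Hölder's inequality,
$$|\mathbb S_n^{\hat w}\bar f|\le\|g\|_{\mathcal H_{\mathbf k}^d}\operatorname{MMD}(\mathbb S_n^{\hat w},\mathbb P)+\|n\hat w\|_{4,n}\|\mathfrak e\|_{4/3,n}\le CN^2\big((Cd\ell)^{\ell/2}n^{-1/4}+\ell^{-1/2}\big).$$
Choose $\ell=\lfloor c\log n/\log(d+\log n)\rfloor$, with $c$ so small that $\ell\le\log n$ and $(Cd\ell)^{\ell/2}\le n^{1/8}$. This gives the stated rate when $\ell\geq1$. If this choice is $\ell=0$, the stated rate is bounded below by a constant, and the same argument applies with $g=0$ and $\mathfrak e=\bar f$.

**Step 4. Compress.** Given $\mathcal S_n$, the variable $\mathbb S_n^{w_{\rm PSR}}f$ has mean $\mathbb S_n^{\hat w}f$ and variance at most
$$\frac1m\|n\hat w\|_{4,n}\|\bar f^2\|_{4/3,n}\le\frac{CN^{7/4}}m.$$
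Chebyshev's inequality with failure probability $\delta/6$ completes the proof. ∎

## D Proof of Thm. 4: Debiasing lower bound

Write points as $(a,y)\in\mathbb R\times\mathbb R^D$ with $D=d-1$, and let $\hat y=y/|y|$. Let $\gamma_1$ and $\gamma$ denote the standard Gaussian laws, or their densities, on $\mathbb R$ and $\mathbb R^D$. All $o(1)$ terms refer to $d\to\infty$, uniformly in $n$.

Set $j=\lceil30\log n/\log d\rceil$ and $\ell=2j+2$. For large $d$,
$$62\le\ell\le64\log n/\log d\le d^{1/8}.$$
For every unit vector $u$, the spherical moment formula gives
$$\zeta\triangleq\int\langle u,\hat y\rangle^{\ell-2}\,\gamma(dy)=\prod_{i=0}^{j-1}\frac{2i+1}{D+2i}\le(\ell/D)^j\le d^{-j/2}\le n^{-15}.\tag{11}$$

**Step 1. Build a random field.** Let $T\in(\mathbb R^D)^{\otimes\ell}$ have independent standard Gaussian entries, and let $G(y)=\langle T,\hat y^{\otimes\ell}\rangle$. This field has covariance $R(y,y')=\langle\hat y,\hat y'\rangle^\ell\in[0,1]$, and $\int R(y,y')\,\gamma(dy')\le\zeta$. Differentiating $R$ shows that
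$$G(y)\sim\mathcal N(0,1)\quad\text{and}\quad\nabla G(y)\sim\mathcal N\big(0,\ell|y|^{-2}(I-\hat y\hat y^\top)\big)\quad\text{are independent}.\tag{12}$$
In particular, if $|y|^2\ge D/2$, then $|\nabla G(y)|^2\le3\ell$ with probability at least $1-e^{-cd}$.

Take a $1/(2\ell)$-net of the unit sphere, of size at most $(5\ell)^D$, in each tensor factor. A union bound shows that, with probability $1-o(1)$, $|\langle T,u_1\otimes\dots\otimes u_\ell\rangle|\le C\ell\sqrt D$ for all unit vectors $u_i$. On this event, the chain rule gives
$$\|\nabla^iG(y)\|_{\rm op}\le C\ell^{i+1}D^{(1-i)/2}\quad\text{for }0\le i\le3\text{ and }\tfrac14\le|y|^2/D\le4.\tag{13}$$
For $i=2$ and $i=3$, the right side is $o(1)$.

**Step 2. Define the targets and sampling laws.** Fix two smooth cutoffs with values in $[0,1]$. The first, $\chi(y)$, is a fixed function of $|y|^2/D$ that equals $1$ on $[\frac12,2]$ and vanishes outside $(\frac14,4)$. The second, $\psi$, equals $1$ on $[0,4]$ and vanishes on $[5,\infty)$.

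Fix $b\in(0,1]$ with $e^{6b^2}<M$, and a small $\alpha\in(0,\frac12]$. Define
$$\Psi=\chi\,\psi(|\nabla G|^2/\ell),\qquad F_\pm=\Psi\sin\Big(\frac{G\pm b}{\sqrt\ell}\Big),\qquad E_\pm=e^{\mp b\chi G-b^2\chi^2/2},\qquad Z_\pm=\gamma(E_\pm).$$
Let $\mathbb P_\pm$ and $\mathbb Q_\pm$ have the densities
$$p_\pm(a,y)=\gamma_1(a)\gamma(y)\big(1+\alpha\sin(a)F_\pm(y)\big),\qquad q_\pm(a,y)=p_\pm(a,y)E_\pm(y)/Z_\pm.$$
Since the sine is odd, both are probability densities, and the $y$-marginal of $p_\pm$ is $\gamma$. We check three properties, each of which holds with probability $1-o(1)$ over $T$.

*Curvature.* On the support of $\Psi$ we have $|\nabla G|^2\le5\ell$. With (13), this bounds $F_\pm$ and its first two derivatives in operator norm by a universal constant. Also $\|\nabla^2(\chi G)\|_{\rm op}=o(1)$. Both potentials therefore have Hessian $I+O(\alpha)+o(1)$ everywhere.

Choose $\alpha=\alpha(\kappa)$ so that the eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Dilating space by $\kappa^{-1/4}$ moves them into $[1,\kappa]$ and changes only the final constant, so we omit this dilation.

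*Overlap.* For $\theta\in\{1,3,-3\}$,
$$\mathbb E\,\gamma(E_\pm^\theta)=\gamma\big(e^{(\theta^2-\theta)b^2\chi^2/2}\big)\le e^{6b^2},$$
and this mean equals $1$ when $\theta=1$. Moreover,
$$\operatorname{Var}\gamma(E_\pm^\theta)\le C\iint(e^{9R}-1)\,d\gamma\,d\gamma\le C\zeta.$$
By Chebyshev's inequality, $Z_\pm=1+o(1)$ and both overlap moments are at most $e^{6b^2}+o(1)\le M$.

*Separation.* The mean of $a$ under $\mathbb P_\pm$ is $\theta_\pm=\alpha e^{-1/2}\gamma(F_\pm)$. By (12), $\mathbb E\,\gamma(1-\Psi)\le Ce^{-cd}$. The variable $\gamma\big(\sin((G\pm b)/\sqrt\ell)\big)$ has mean $\pm e^{-1/(2\ell)}\sin(b/\sqrt\ell)$.

Its variance is at most $\zeta$. Indeed, a function bounded by $1$, evaluated at two standard normals with correlation $R\ge0$, has covariance at most $R$ by the Hermite expansion. Therefore
$$\pm\theta_\pm\ge\frac{\alpha b}{4\sqrt\ell}.\tag{14}$$

Call $T$ *good* if all three properties hold for both signs. It remains to show that, after averaging over $T$, the observations have nearly the same law under the two signs.

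**Step 3. Pass to a planted model.** Let $\Pi_\pm$ be the joint law of $(T,y_1,\dots,y_n)$ when the points are drawn from $\mathbb Q_\pm$. Relative to independent standard Gaussians, it has density $Z_\pm^{-n}\prod_iE_\pm(y_i)$.

Under a second law $\Pi_\pm^*$, draw the $y_i$ independently from $\gamma$, and set
$$T=T^\circ\mp b\sum_i\chi(y_i)\hat y_i^{\otimes\ell}$$
for an independent standard Gaussian tensor $T^\circ$. Its density is
$$\exp\Big(\mp b\sum_i\chi(y_i)G(y_i)-\frac{b^2}2\sum_{i,i'}\chi(y_i)\chi(y_{i'})R(y_i,y_{i'})\Big)\le\prod_iE_\pm(y_i),$$
where we used $R\ge0$ and $R(y,y)=1$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E_{\Pi_\pm^*}Z_\pm=\int\mathbb E\exp\Big(b^2\chi(y)\sum_i\chi(y_i)R(y,y_i)\Big)\gamma(dy)\le(1+2\zeta)^n.$$
By Jensen's inequality and (11),
$$\mathrm{KL}(\Pi_\pm^*\|\Pi_\pm)\le n\,\mathbb E_{\Pi_\pm^*}\log Z_\pm\le2n^2\zeta=o(1).$$
By Pinsker's inequality, we may replace $\Pi_\pm$ with $\Pi_\pm^*$.

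**Step 4. Compare values and gradients.** By (11) and the bound $n\le\exp(d^{1/8})$, with probability $1-o(1)$ every $|y_i|^2/D$ lies in $(\frac12,2)$ and
$$\sum_{i\ne i'}\langle\hat y_i,\hat y_{i'}\rangle^{\ell-2}\le d^{-4}.$$
Condition on such points, whose law does not depend on the sign. Consider
$$\mathcal J=\big(G(y_i)\pm b,\ \nabla G(y_i)\big)_{i=1}^n,$$
with each gradient viewed as an element of $y_i^\perp$.

Under $\Pi_\pm^*$, the vector $\mathcal J$ is Gaussian, with a covariance $\Sigma$ that does not depend on the sign. The planted term of $y_i$ cancels the shift $\pm b$ at $y_i$ and has zero gradient there. So the mean of $\mathcal J$ is $\mp b\mu$, where
$$\mu_i=\sum_{i'\ne i}\big(R(y_i,y_{i'}),\ \nabla_1R(y_i,y_{i'})\big).$$

At a pair $(y_i,y_{i'})$, the function $R$, its first derivatives and $\nabla_1\nabla_2R$ have operator norm at most $C\ell^2\langle\hat y_i,\hat y_{i'}\rangle^{\ell-2}$. Hence $|\mu|\le Cd^{-3}$, and the off-diagonal blocks of $\Sigma$ have total operator norm at most $Cd^{-3}$. By (12), the diagonal blocks are at least $I/d$, so $\Sigma\succeq I/(2d)$. The two laws of $\mathcal J$ thus have KL divergence
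$$2b^2\mu^\top\Sigma^{-1}\mu=O(d^{-5}).$$

**Step 5. Put the pieces together.** By (12) and the bound on $\mu$, with probability $1-o(1)$ we have $|\nabla G(y_i)|^2<4\ell$ for all $i$. Then $\Psi=1$ near every $y_i$. So $F_\pm(y_i)$ and $\nabla F_\pm(y_i)$ are given by the same function of $\mathcal J$ for both signs.

Given $(T,y_1,\dots,y_n)$, the $a_i$ are independent with densities $\gamma_1(a)(1+\alpha\sin(a)F_\pm(y_i))$. The log density and score at $x_i$ are fixed functions of $(a_i,y_i,F_\pm(y_i),\nabla F_\pm(y_i))$. By Steps 3 and 4, the two averaged laws of the observations are therefore within $o(1)$ in total variation.

For any estimator, it follows that
$$\Pr\nolimits_+(\hat\theta\le0)+\Pr\nolimits_-(\hat\theta\ge0)\ge1-o(1).$$
Since $T$ is good with probability $1-o(1)$, some sign and some good $T$ satisfy $\Pr(\pm\hat\theta\le0\mid T)\ge1/3$. On that event, (14) gives
$$|\hat\theta-\theta_\pm|\ge\frac{\alpha b}{4\sqrt\ell}\ge c\sqrt{\log d/\log n}.\qquad∎$$

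## E Proof of Prop. 1: Failure under one-sided overlap

Let $\alpha,c\in(0,0.01]$ be small, let $\mu=\alpha\sqrt d\,e_1$, and let $N=\lceil e^{3cd}\rceil$. For each sign, draw decoy points $y_1,\dots,y_N$ independently from $\mathcal N(\mp\mu,I)$. If $c$ is small, then with probability $1-o(1)$ all decoys have norm at most $2\sqrt d$ and are pairwise more than $\sqrt d$ apart.

On this event, with the cutoff $\psi$ of App. D, define
$$\beta(x)=\sum_j\psi\big(20|x-y_j|^2/d\big),\qquad V_\pm(x)=\tfrac12|x|^2\mp\langle\mu,x\rangle\big(1-2\beta(x)\big).$$
The summands of $\beta$ are supported on disjoint balls of radius $\sqrt d/2$. On these balls, $|\langle\mu,x\rangle|\le\frac52\alpha d$, $|\nabla\beta|\le C/\sqrt d$ and $\|\nabla^2\beta\|_{\rm op}\le C/d$. Hence $\nabla^2V_\pm=I+O(\alpha)$. For small $\alpha$, after the dilation used in App. D, $\mathbb P_\pm\propto e^{-V_\pm}$ is a $(\kappa,0)$-target.

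Each ball has $\mathcal N(\pm\mu,I)$-mass at most $(e/4)^{d/2}$, by a volume bound. The modification multiplies the density there by at most $e^{5\alpha d}$, and
$$Ne^{5\alpha d}(e/4)^{d/2}=O(e^{-d/10}).$$
So the balls have $\mathbb P_\pm$-mass $O(e^{-d/10})$, and $\mathbb P_\pm$ is within $O(e^{-d/10})$ of $\mathcal N(\pm\mu,I)$ in total variation. Its first coordinate has bounded variance by strong log-concavity, and therefore has mean $\pm\alpha\sqrt d+O(1)$.

Now set
$$\mathbb Q_\pm=\frac12\mathbb P_\pm+\frac1{2N}\sum_j\delta_{y_j},$$
so that $d\mathbb P_\pm/d\mathbb Q_\pm\le2$. The gradient $\nabla V_\pm(x)$ equals $x\mp\mu$ outside the balls and $x\pm\mu$ at each decoy. The probability of drawing some decoy twice is at most $n^2/N=o(1)$.

After averaging over the decoys, the pairs $(x_i,\nabla V_\pm(x_i))_{i=1}^n$ are thus within $o(1)$ in total variation of $n$ independent copies of $(Z+S\mu,Z)$. Here $Z\sim\mathcal N(0,I)$ and $S$ is an independent uniform sign. This law is the same for both signs. The testing argument at the end of App. D gives error at least $\alpha\sqrt d/2$ with probability at least $1/3$, and we decrease $c$ if necessary.

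Finally, view each $x_i$ as drawn from one of the two components of $\mathbb Q_\pm$. A number $n'\sim\mathrm{Binomial}(n,\frac12)$ of the points are independent draws from $\mathbb P_\pm$. Given $n'\geq1$, uniform weights on these points have expected squared MMD $\mathbb P_\pm[\mathbf k_p(x,x)]/n'\le Cd/n'$, by (10). This proves the last claim. ∎
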